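\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A short convergence proof for\\ Riemannian Hamiltonian methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Han, Mishra, Jawanpuria, Kumar, and Gao that steepest descent on the Riemannian Hamiltonian of a min-max problem converges linearly under the Polyak--\L{}ojasiewicz condition. The rate follows by squaring one Taylor expansion of the gradient of the objective. We also reprove their three sufficient conditions, with Cramer's rule for two scalar equations in place of the spectral analysis of the squared Hessian. All constants are preserved. The argument shows in addition that the gradient has to be bounded only at the initial point, and that the iterates themselves converge.
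\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\M_x}\max_{y\in\M_y} f(x,y)
\end{equation}
for a smooth function $f$ on a product $\M=\M_x\times\M_y$ of complete Riemannian manifolds. A solution is a global saddle point, that is, a pair with $f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$ for all $x,y$. Every solution is a zero of the Riemannian Hamiltonian
\[
\gH(p)=\tfrac12\|\grad f(p)\|^2,\qquad p=(x,y)\in\M .
\]
When all stationary points of $f$ are global saddle points, as happens for geodesically convex-concave $f$, one can therefore solve \eqref{eq:problem} by driving $\gH$ to zero.

In Euclidean space, linear rates for this approach are due to Abernethy, Lai, and Wibisono \cite{ALW}. Han et al.\ \cite{Han} carried it to manifolds under the name Riemannian Hamiltonian methods (RHM). Their main result \cite[Theorem~3.7]{Han} assumes that $f$, its gradient, and its Hessian are Lipschitz with constants $L_0,L_1,L_2$, and that $\gH$ satisfies the Polyak--\L{}ojasiewicz (PL) condition with constant $\delta$. It concludes that steepest descent on $\gH$ (RHM-SD) with stepsize $1/L$ satisfies
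\begin{equation}\label{eq:rate}
\|\grad f(p_t)\|^2\le\Big(1-\frac{\delta}{L}\Big)^t\|\grad f(p_0)\|^2,
\qquad L=L_0L_2+L_1^2 .
\end{equation}
They then compute $\delta$ for three classes of objectives \cite[Propositions~3.10--3.12]{Han}. This second step accounts for most of the length of their proof.

\subsection*{Contributions}
We prove \eqref{eq:rate} and the three values of $\delta$ starting from the definitions.

For the rate, we expand $\grad f$ to first order along the step and take squared norms. This replaces both the Lipschitz estimate for $\grad\gH$ and the descent lemma used in \cite{ALW,Han}. The resulting inequality involves $\|\grad f\|$ only at the two ends of the step. A short calculation then reduces the global hypothesis on $L_0$ to $\|\grad f(p_0)\|\le L_0$. This is a real gain, because a global gradient bound and the global PL condition together force $\grad f\equiv0$ (Remark~\ref{rem:vacuous}).

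The larger saving is in the problem classes. The proofs in \cite[Appendix~E]{Han} square the Hessian, eliminate one block of an eigenvector, estimate a Schur complement, and locate the roots of a quadratic. They do so separately for the two classes that rely on the coupling between $x$ and $y$. We use none of these steps. Both constants are lower bounds for the same ratio $(ad-bc)^2/(a^2+b^2+c^2+d^2)$ of four scalars. The remaining class takes one inner product.

\subsection*{Organization}
Section~\ref{sec:prelim} fixes the notation and credits earlier work. Section~\ref{sec:main} proves the theorem and treats the problem classes. Section~\ref{sec:ext} covers line-search and the consensus method, and Section~\ref{sec:end} closes with remarks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Riemannian geometry and optimization}

\paragraph{Basic geometry and notation.}
Manifolds have finite positive dimension; see \cite{Boumal} for background. Norms and inner products are those of the relevant tangent space, and operators carry the operator norm. We write
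\[
g_p=\grad f(p),\qquad A_p=\hess f(p),
\]
and $g_t,A_t$ for their values at an iterate $p_t$. The operator $A_p$ is the covariant derivative of $g$ at $p$, and it is self-adjoint. For $q=\Exp_p(\xi)$, parallel transport along $s\mapsto\Exp_p(s\xi)$ gives an isometry $\Gamma_q^p:T_q\M\to T_p\M$ with inverse $\Gamma_p^q$.

\begin{assumption}\label{ass:lip}
There are $L_1>0$ and $L_2\ge0$ such that, whenever $q=\Exp_p(\xi)$,
\[
\|\Gamma_q^p g_q-g_p\|\le L_1\|\xi\|,\qquad
\|\Gamma_q^pA_q\Gamma_p^q-A_p\|\le L_2\|\xi\| .
\]
\end{assumption}

In \cite{Han} these bounds are imposed within totally normal neighbourhoods. That version implies ours, by cutting a geodesic into short pieces and adding the bounds.

\paragraph{Product manifolds.}
At $p=(x,y)$, let $P=\hess_xf$ and $Q=\hess_yf$ be the partial Hessians, and let $Bu=\mathrm{D}_x\grad_yf[u]$ be the cross derivative. Then
\begin{equation}\label{eq:blocks}
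A_p(u,v)=(Pu+B^*v,\;Bu+Qv).
\end{equation}
Indeed, parallel transport acts factor by factor. Differentiating $g=(\grad_xf,\grad_yf)$ with one variable fixed thus gives the blocks $P,B,Q$, and self-adjointness gives the fourth.

The second derivative of $f(\cdot,y)$ along a geodesic with velocity $u$ is $\langle Pu,u\rangle$. Hence geodesic $\mu$-strong convexity in $x$ means $P\succeq\mu\,\id$, and geodesic linearity in $x$ means $P=0$. An $\ell$-Lipschitz gradient in $x$ gives $\|P\|\le\ell$. The same applies to $y$ and $Q$.

\subsection{Min-max optimization and related work}

\paragraph{In Euclidean space.}
Descent on $\gH$ appears in \cite{Mescheder,Balduzzi}. The closest earlier analysis is \cite{ALW}, where the three classes and their constants originate; its matrix estimate is reused in \cite{Loizou}. The passage from sufficient decrease and the PL condition to a linear rate is Polyak's \cite{Polyak}, and we keep it. Su, Zhang, and Zhao \cite{Su} have recently analyzed a different method for objectives with uniformly invertible Hessian. They also treat the strongly convex-concave case by eliminating a block of an eigenvector.

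\paragraph{On Riemannian manifolds.}
Extra-gradient and descent-ascent methods for geodesically convex-concave problems are studied in \cite{Zhang,Jordan}. The method and the statements reproved here belong to \cite{Han}.

\paragraph{Sources of the tools.}
Linearizing a residual inside its norm is the Gauss--Newton idea; see Nesterov \cite{Nesterov} and Yudin and Gasnikov \cite{Yudin} for upper bounds close to Lemma~\ref{lem:step}. Stepsizes determined by the initial residual are known for Euclidean least squares \cite{Oymak,Liu}. The length estimate in Corollary~\ref{cor:global} is \L{}ojasiewicz's standard argument; see \cite{Rebjock}. Replacing the blocks of a matrix by scalars is the idea of block diagonal dominance \cite{Feingold}, which we apply to one vector at a time.

\section{Riemannian Hamiltonian steepest descent}\label{sec:main}

All of our convergence results come from the following inequality.

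\begin{lemma}[One step]\label{lem:step}
Under Assumption~\ref{ass:lip}, we have $\|A_p\|\le L_1$ and $\grad\gH(p)=A_pg_p$. For every $q=\Exp_p(\xi)$,
\begin{equation}\label{eq:step}
\|g_q\|^2\le\|g_p\|^2+2\langle A_pg_p,\xi\rangle+\big(L_1^2+L_2\|g_q\|\big)\|\xi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The geodesic $q(s)=\Exp_p(s\xi)$ has parallel velocity, so the derivative of $\Gamma_{q(s)}^pg_{q(s)}$ is $\Gamma_{q(s)}^pA_{q(s)}\Gamma_p^{q(s)}\xi$. By Assumption~\ref{ass:lip}, its value $A_p\xi$ at $s=0$ has norm at most $L_1\|\xi\|$, and its value at $s$ is within $sL_2\|\xi\|^2$ of $A_p\xi$. Integrating over $[0,1]$,
\begin{equation}\label{eq:taylor}
g_p+A_p\xi=\Gamma_q^pg_q-e,\qquad \|e\|\le\tfrac12L_2\|\xi\|^2 .
\end{equation}
Take squared norms. The left side gives at most $\|g_p\|^2+2\langle A_pg_p,\xi\rangle+L_1^2\|\xi\|^2$, and the right side gives at least $\|g_q\|^2-L_2\|g_q\|\|\xi\|^2$. This is \eqref{eq:step}. Equation \eqref{eq:taylor} also gives $\gH(q)=\gH(p)+\langle A_pg_p,\xi\rangle+O(\|\xi\|^2)$, which identifies $\grad\gH(p)$.
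\end{proof}

The PL condition of \cite[Theorem~3.7]{Han} is $\frac12\|\grad\gH(p)\|^2\ge\delta\gH(p)$ with $\delta>0$. In our notation it reads
\begin{equation}\label{eq:PL}
\|A_pg_p\|^2\ge\delta\|g_p\|^2 .
\end{equation}

\subsection{Convergence analysis}

Fix $L_0\ge0$ and put $L=L_0L_2+L_1^2$. RHM-SD with stepsize $1/L$ is the iteration
\begin{equation}\label{eq:iter}
p_{t+1}=\Exp_{p_t}(\xi_t),\qquad \xi_t=-A_tg_t/L .
\end{equation}
The next statement contains \cite[Theorem~3.7]{Han}, where $\|g_p\|\le L_0$ and \eqref{eq:PL} are assumed on all of $\M$.

\begin{theorem}[Linear rate with fixed stepsize]\label{thm:main}
Let Assumption~\ref{ass:lip} hold. Suppose that every iterate of \eqref{eq:iter} satisfies \eqref{eq:PL} and $\|g_t\|\le L_0$. Then $\|g_t\|^2\le(1-\delta/L)^t\|g_0\|^2$ for all $t$.
\end{theorem}

\begin{proof}
Since $L_1^2+L_2\|g_{t+1}\|\le L$, inequalities \eqref{eq:step} and \eqref{eq:PL} give
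\begin{equation}\label{eq:decrease}
\|g_{t+1}\|^2\le\|g_t\|^2-\frac1L\|A_tg_t\|^2\le\Big(1-\frac\delta L\Big)\|g_t\|^2 .
\end{equation}
If $g_0=0$, the iterates do not move. Otherwise \eqref{eq:decrease} shows that $1-\delta/L\ge0$, and the claim follows by induction.
\end{proof}

This completes the proof of the original theorem. The rest of this subsection strengthens it, by showing that the gradient bound passes from one iterate to the next.

\begin{proposition}[Propagation of the gradient bound]\label{prop:bound}
Let Assumption~\ref{ass:lip} hold, and let $q=\Exp_p(\xi)$. Suppose that
\[
\|g_p\|\le L_0\qquad\text{and}\qquad m_p(\xi):=2\langle A_pg_p,\xi\rangle+L\|\xi\|^2\le0 .
\]
Then $\|g_q\|\le L_0$ and $\|g_q\|^2\le\|g_p\|^2+m_p(\xi)$.
\end{proposition}

\begin{proof}
With $G=\|g_q\|$, inequality \eqref{eq:step} reads
\[
G^2\le\|g_p\|^2+m_p(\xi)+L_2(G-L_0)\|\xi\|^2 .
\]
So it suffices to exclude $G>L_0$. In that case $G^2-L_0^2\le L_2(G-L_0)\|\xi\|^2$ can be divided by $G-L_0$. Moreover, $m_p(\xi)\le0$ implies $\|\xi\|\le2\|A_pg_p\|/L\le2L_0L_1/L$. Hence
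\[
G+L_0\le L_2\|\xi\|^2\le L_0\,\frac{4L_0L_2L_1^2}{(L_0L_2+L_1^2)^2}\le L_0 ,
\]
which contradicts $G>L_0\ge0$.
\end{proof}

\begin{corollary}[Convergence without a global gradient bound]\label{cor:global}
Theorem~\ref{thm:main} remains true if $\|g_t\|\le L_0$ is assumed only for $t=0$. The iterates converge to a stationary point $p^*$ of $f$, and $\dist(p_t,p^*)\le2\|g_t\|/\sqrt\delta$.
\end{corollary}

\begin{proof}
We have $m_{p_t}(\xi_t)=-L\|\xi_t\|^2\le0$, so Proposition~\ref{prop:bound} gives $\|g_t\|\le L_0$ for all $t$. Next, \eqref{eq:PL} and \eqref{eq:decrease} give
\[
\sqrt\delta\,\|g_t\|\|\xi_t\|\le L\|\xi_t\|^2\le\|g_t\|^2-\|g_{t+1}\|^2\le2\|g_t\|\big(\|g_t\|-\|g_{t+1}\|\big).
\]
Thus $\dist(p_t,p_{t+1})\le\|\xi_t\|\le2(\|g_t\|-\|g_{t+1}\|)/\sqrt\delta$, which also holds when $g_t=0$. These bounds telescope. By completeness the iterates have a limit $p^*$ within the stated distance, and $g_{p^*}=0$ by continuity.
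\end{proof}

If all stationary points are global saddle points, as assumed in \cite{Han}, then $p^*$ solves \eqref{eq:problem}. Its existence does not have to be assumed.

\begin{remark}\label{rem:vacuous}
Suppose that Assumption~\ref{ass:lip}, $\|g_p\|\le L_0$, and \eqref{eq:PL} all hold on the whole of $\M$. The field $\grad\gH$ is then bounded by $L_0L_1$, so its flow exists for all time. Along the flow, $\frac{d}{ds}\gH=\|\grad\gH\|^2\ge2\delta\gH$. Since $\gH$ is bounded, it must vanish identically. Some localization of the gradient bound is therefore necessary for the theorem to have content. The analogous conflict between bounded gradients and strong convexity is well known \cite{Nguyen}.
\end{remark}

\subsection{Problem classes for RHM}\label{sec:classes}

Fix $p$ and write $A=A_p$ as in \eqref{eq:blocks}. For each class we show that $\|Az\|^2\ge\delta\|z\|^2$ for all $z\in T_p\M$, which gives \eqref{eq:PL} on taking $z=g_p$. The first case is the usual strong monotonicity computation.

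\begin{proposition}[Strong convexity and concavity]\label{prop:scsc}
If $P\succeq\mu\,\id$ and $Q\preceq-\mu\,\id$ with $\mu>0$, then \eqref{eq:PL} holds with $\delta=\mu^2$.
\end{proposition}

\begin{proof}
For $z=(u,v)$, we have $\|Az\|\|z\|\ge\langle Az,(u,-v)\rangle=\langle Pu,u\rangle-\langle Qv,v\rangle\ge\mu\|z\|^2$.
\end{proof}

The other two cases share one estimate.

\begin{lemma}[Reduction to four scalars]\label{lem:four}
Write $z=(\alpha u,\beta v)$ with unit vectors $u,v$ and $\alpha,\beta\ge0$. Put $a=\|Pu\|$, $b=\|B^*v\|$, $c=\|Bu\|$, and $d=\|Qv\|$. If these are not all zero, then
\[
\|Az\|^2\ge R\,\|z\|^2,\qquad R:=\frac{(ad-bc)^2}{a^2+b^2+c^2+d^2}.
\]
\end{lemma}

\begin{proof}
Let $r=a\alpha-b\beta$ and $s=c\alpha-d\beta$. The triangle inequality in each component of \eqref{eq:blocks} gives $\|Az\|^2\ge r^2+s^2$. By Cramer's rule and the Cauchy--Schwarz inequality,
\[
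(ad-bc)^2(\alpha^2+\beta^2)=(dr-bs)^2+(cr-as)^2\le(a^2+b^2+c^2+d^2)(r^2+s^2).\qedhere
\]
\end{proof}

For the next two propositions, assume that the singular values of $B$ and of $B^*$ are at least $\tau>0$ (see Remark~\ref{rem:square}). Then $b,c\ge\tau$.

\begin{proposition}[Linearity in one variable]\label{prop:linear}
If $\|P\|\le\ell_x$, $\|Q\|\le\ell_y$, and $\ell_x\ell_y<\tau^2$, then \eqref{eq:PL} holds with
\[
\delta=\frac{(\tau^2-\ell_x\ell_y)^2}{2\tau^2+\ell_x^2+\ell_y^2}.
\]
In particular, if $f$ is geodesically linear in one variable and has an $\ell$-Lipschitz gradient in the other, one may take $\delta=\tau^4/(2\tau^2+\ell^2)$.
\end{proposition}

\begin{proof}
Divide the numerator and denominator of $R$ by $b^2c^2$, and use $a\le\ell_x$ and $d\le\ell_y$:
\[
R=\frac{\big(1-ad/(bc)\big)^2}{b^{-2}+c^{-2}+(a^2+d^2)/(bc)^2}
\ge\frac{(1-\ell_x\ell_y/\tau^2)^2}{2\tau^{-2}+(\ell_x^2+\ell_y^2)/\tau^4}=\delta .
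\]
For the last claim, take $(\ell_x,\ell_y)=(\ell,0)$ or $(0,\ell)$.
\end{proof}

\begin{proposition}[Sufficient bilinearity]\label{prop:bilinear}
Let $\|P\|,\|Q\|\le\ell$ and $\|B\|\le\Upsilon$. Let $\mu,\rho\ge0$ be lower bounds for the absolute values of the eigenvalues of $P$ and $Q$, respectively. Then \eqref{eq:PL} holds with
\[
\delta=\frac{(\tau^2+\mu^2)(\tau^2+\rho^2)-4\ell^2\Upsilon^2}{2\tau^2+\mu^2+\rho^2},
\]
provided this number is positive.
\end{proposition}

\begin{proof}
Put $S=a^2+c^2\ge\tau^2+\mu^2$ and $T=b^2+d^2\ge\tau^2+\rho^2$. Since $(ad-bc)^2=ST-(ab+cd)^2$ and $ab+cd\le2\ell\Upsilon$,
\[
R\ge\frac{ST}{S+T}-\frac{4\ell^2\Upsilon^2}{S+T}.
\]
The right side increases with $S$ and with $T$, so it is at least $\delta$.
\end{proof}

With $\ell=L_1$, these are exactly the constants of \cite[Propositions~3.10--3.12]{Han}. Proposition~\ref{prop:linear} also allows both partial Hessians to be nonzero, with no upper bound on $B$. Its hypothesis is similar in spirit to the interaction dominance of \cite{Grimmer}.

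\begin{remark}\label{rem:square}
Bounding both $B$ and $B^*$ from below forces $\dim\M_x=\dim\M_y$. This is the hypothesis of the earlier proofs: $B$ is square in \cite{ALW}, and \cite[Appendix~E]{Han} identifies the singular values of $B$ with those of $B^*$. A bound on $B^*B$ alone would not suffice. On $\sR\times\sR^2$, the convex-concave function $f(x,y)=3xy_1-(1+y_2^2)^{1/2}$ is linear in $x$ and has $B^*B=9$. It meets the other hypotheses of both propositions with $\tau=\Upsilon=3$, $\ell=1$, and $\mu=\rho=0$. Yet at $p=(0,0,y_2)$ with $y_2\ne0$, the ratio $\|A_pg_p\|/\|g_p\|=(1+y_2^2)^{-3/2}$ tends to zero as $y_2\to\infty$.
\end{remark}

\subsection{A geodesic-bilinear example}

The motivating example of \cite[Section~3.3]{Han} is $f(X,Y)=\phi(X)\phi(Y)$ with $\phi=\log\det$. Here $X,Y$ are positive definite $n\times n$ matrices, and the metric is $\langle U,V\rangle_X=\tr(X^{-1}UX^{-1}V)$. Along the geodesic $X\exp(sX^{-1}U)$, the value of $\phi$ is $\phi(X)+s\langle X,U\rangle_X$. So $\grad\phi(X)=X$ is a parallel field of norm $\sqrt n$, and
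\[
g=\big(\phi(Y)X,\ \phi(X)Y\big),\qquad A(U,V)=\big(\langle Y,V\rangle_YX,\ \langle X,U\rangle_XY\big).
\]
The gradient is unbounded, so no global $L_0$ exists. However, $A$ is parallel, $\|A\|=n$, and $\|Ag\|=n\|g\|$. Corollary~\ref{cor:global} therefore applies from any initial point, with $L_1=n$, $L_2=0$, and $\delta=L=n^2$. It shows that a single step reaches the set $\det X=\det Y=1$ of global saddle points.

\section{Line-search and the consensus method}\label{sec:ext}

Proposition~\ref{prop:bound} also removes the global gradient bound from \cite[Theorems~3.8 and~4.1]{Han}. The remaining calculations are the standard Armijo argument and the expansion used in \cite{Han}. In this section, Assumption~\ref{ass:lip} holds, $\|g_0\|\le L_0$, and \eqref{eq:PL} holds at every iterate.

Given $\bar\eta>0$ and $r_1,\varrho\in(0,1)$, backtracking sets $p_{t+1}=\Exp_{p_t}(-\eta_tA_tg_t)$. The stepsize $\eta_t$ is the first of $\bar\eta,\varrho\bar\eta,\varrho^2\bar\eta,\dots$ for which $\gH(p_t)-\gH(p_{t+1})\ge r_1\eta_t\|A_tg_t\|^2$.

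\begin{theorem}[Linear rate with backtracking]
Let $\eta_*=\min\{\bar\eta,\,2\varrho(1-r_1)/L\}$. The backtracking iterates satisfy $\|g_t\|^2\le(1-2r_1\eta_*\delta)^t\|g_0\|^2$.
\end{theorem}

\begin{proof}
Assume inductively that $\|g_t\|\le L_0$. For $0<\eta\le2(1-r_1)/L$,
\[
m_{p_t}(-\eta A_tg_t)=-\eta(2-L\eta)\|A_tg_t\|^2\le-2r_1\eta\|A_tg_t\|^2 .
\]
By Proposition~\ref{prop:bound}, every such $\eta$ passes the test, so $\eta_t\ge\eta_*$. The test and \eqref{eq:PL} give $\|g_{t+1}\|^2\le(1-2r_1\eta_*\delta)\|g_t\|^2\le L_0^2$.
\end{proof}

The consensus method sets $p_{t+1}=\Exp_{p_t}(-\eta\zeta_t)$, with direction $\zeta_t=A_tg_t+\gamma\,(\grad_xf(p_t),-\grad_yf(p_t))$.

\begin{theorem}[Linear rate of the consensus method]
Let $0\le\gamma<\sqrt\delta$ and $0<\eta\le1/L$. Suppose that $\|\zeta_t\|^2\ge\kappa\|A_tg_t\|^2$ for all $t$, where $\kappa\ge0$. Then $\|g_t\|^2\le(1-\nu)^t\|g_0\|^2$ with $\nu=\eta(\delta-\gamma^2)+\kappa\delta\eta(1-L\eta)>0$.
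\end{theorem}

\begin{proof}
Expanding $\|\zeta_t-A_tg_t\|^2=\gamma^2\|g_t\|^2$ and using \eqref{eq:PL}, we obtain
\[
m_{p_t}(-\eta\zeta_t)=\eta\gamma^2\|g_t\|^2-\eta\|A_tg_t\|^2-\eta(1-L\eta)\|\zeta_t\|^2\le-\nu\|g_t\|^2 .
\]
Now apply Proposition~\ref{prop:bound} inductively.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The linear rate of RHM-SD rests on the expansion \eqref{eq:taylor}, and the two PL constants that depend on the coupling rest on Lemma~\ref{lem:four}. Both computations take place in a single tangent space, which explains why curvature does not enter. We have not treated the stochastic, retraction-based, conjugate gradient, or trust-region variants of \cite{Han}. In the stochastic case a step need not satisfy $m_p(\xi)\le0$, so removing the gradient bound there would require a further argument.

\end{document}
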